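\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tp}{{\sf T}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{\bf Exact Sum-Capacity of the Symmetric Gaussian Interference Channel with a Fast Forward Conference Link and a Return Link of at Least Two Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user Gaussian Interference Channel (IC) is studied whose encoders confer, for any number of rounds, over two noiseless links. The forward link is assumed fast enough to carry the whole message of the first user, and the return link has a finite capacity. For the symmetric channel, the exact sum-capacity is found for every power and every interference gain, provided that the return link carries at least two bits per real dimension. This restriction is removed when the interference power gain is at least $2$, and when it is at most $1/196$ and the signal-to-noise ratio is at least $50$. For asymmetric channels with a nonsingular gain matrix and nonzero interference at the first receiver, every weighted sum-capacity that weights the first user at least as much as the second is found above an explicit threshold on the return link. The threshold does not grow when both powers are scaled up. Three layers of dirty paper coding and a single conference round are optimal in all these cases. The converse rests on a new extremal inequality for two arbitrarily dependent random vectors. Finally, it is shown that the two-bit threshold cannot be replaced by any number below one half.
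\end{abstract}

\section{Introduction}
A link between two interfering transmitters allows them to beamform and to precode against each other's signals. With an unlimited link in one direction, the Gaussian IC becomes the Cognitive Radio Channel (CgRC). With unlimited links in both directions, it becomes a two-antenna Broadcast Channel (BC). For the symmetric channel, both extremes have an exactly known sum-capacity. At a high Signal-to-Noise Ratio (SNR) and fixed gains, the second is generically about twice the first. The range between them is governed by the capacity of the return link, and it has been understood only up to a constant number of bits. This work determines the sum-capacity exactly over that range, apart from its first two bits.

\textbf{\emph{Prior Works}}. Conferencing encoders were introduced for the multiple access channel in \cite{Willems}, and the Gaussian case was solved in \cite{BLW}. Compound multiple access channels, and the CgRC under strong interference conditions, are treated in \cite{MYK}. The capacity region of the CgRC with weak interference is found in \cite{WVA,JV}. The sum-capacity of the two-user vector BC is found in \cite{CS} and its capacity region in \cite{WSS}. The results of \cite{WVA,JV,CS,WSS} are attained by Dirty Paper Coding (DPC) \cite{Costa}.

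For links of finite capacity, Bagheri, Motahari and Khandani \cite{BMK} obtain the sum-capacity of the symmetric IC with a one-way link to within two bits. Their paper is the starting point of this one. It also gives an exact value under strong interference, when the link is so fast that it no longer constrains the encoders. For two-way links, the capacity region is characterized to within $6.5$ bits by Wang and Tse \cite{WT}, and that of the Z-channel to within $1.71$ bits per user in \cite{BMKZ}. In-band cooperation is treated to within a constant gap in \cite{PV}, and bounds for partial cognition appear in \cite{Chung}. These approximations do not identify the optimal code, or the exact value of a conference bit, while a link is a bottleneck.

\textbf{\emph{Contribution}}. Consider the symmetric IC with power $P$, interference power gain $a$, and conference capacities $C_{12}$ and $C_{21}$. Assume
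$C_{12}\geq\frac12\log\big(1+(1+\sqrt a)^2P\big)$, which is the fast-link condition used in \cite{BMK}. The sum-capacity is shown to equal an explicit maximum over three real parameters in each of the following cases:
\begin{enumerate}
\item $C_{21}\geq2$, for all $a$ and $P$;
\item $a\geq2$, for all $C_{21}$ and $P$;
\item $a\leq1/196$ and $P\geq50$, for all $C_{21}$.
\end{enumerate}
The first case includes the interference-limited regime. For fixed $0<a<1$ and high SNR, it covers all the values $2\leq C_{21}\leq\frac12\log P-O(1)$, at which the return link is a bottleneck.

Asymmetric channels with a fast forward link are also treated. The maximum of $\mu R_1+R_2$ is found for every $\mu\geq1$ if the interference power gain at receiver 1 is at least $2$. It is also found if that gain is nonzero, the gain matrix is nonsingular, and $C_{21}$ exceeds an explicit threshold.

The converse follows the plan of \cite{WSS,LV}, in which the multipliers of the Gaussian power allocation problem are used to formulate an extremal inequality. The finite link adds a third entropy to that inequality, the entropy of the second output given the first input. The inequalities of \cite{WSS,LV,GN} contain no such term, and the resulting statement is false without further conditions. It is proved here, under explicit conditions, by deforming one receiver into the other and charging each step to the conditional term.

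Section II describes the model. Section III develops the achievable rates, the power allocation, the upper bound and the gap analysis for general gains. Section IV treats the symmetric channel. Section V examines high SNR and shows that some threshold on $C_{21}$ is necessary. Section VI concludes, and the Appendix proves the extremal inequality.

\textbf{\emph{Notation}}. Boldface letters denote sequences of length $n$. We write $\bl\triangleq1-\lambda$ and $C(x)\triangleq\frac12\log(1+x)$. Logarithms are to the base 2 and rates are in bits per real dimension, except in Section III-C and the Appendix, where nats are used. For symmetric matrices, $\preceq$ is the semidefinite order and $\langle A,B\rangle\triangleq\mathrm{tr}(AB)$. The unit vectors of $\mathbb{R}^2$ are $e_1,e_2$, and $E_i\triangleq e_ie_i^\tp$. The relative entropy of the law of $\bu$ with respect to $\mathcal{N}(0,MI_n)$ is denoted by $D(\bu\|M)$. Its average over the conditional laws of $\bu$ given $\bv$ is denoted by $D(\bu\|M\,|\,\bv)$.

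\section{System Model}
The channel is
\begin{equation}
y_1=x_1+g_1x_2+z_1,\qquad y_2=g_2x_1+x_2+z_2,
\end{equation}
where the gains are real and known to all nodes, and each noise sequence is i.i.d.\ $\mathcal{N}(0,1)$. Put $h_1\triangleq(1,g_1)^\tp$ and $h_2\triangleq(g_2,1)^\tp$. Every transmitted sequence satisfies $\|\bx_i\|^2\leq nP_i$, with $P_i>0$. The channel is \emph{symmetric} if $g_1=g_2=\sqrt a$ and $P_1=P_2=P$.

The messages $m_1,m_2$ are independent and uniform, with rates $R_1,R_2$. Before transmitting, the encoders exchange symbols for any finite number of rounds. Each symbol is a function of the sender's message and of the symbols it has already received. The product of the alphabet sizes used from encoder $i$ to encoder $j$ is at most $2^{nC_{ij}}$. The sequence $\bx_i$ is a function of $m_i$ and of the symbols received by encoder $i$. Receiver $i$ estimates $m_i$ from $\by_i$. A rate pair is achievable if the average error probability can be made arbitrarily small.

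Let $\mathcal{C}_\mu$ be the supremum of $\mu R_1+R_2$ over the achievable pairs, so that $\mathcal{C}_1$ is the sum-capacity. The forward link is called \emph{fast} if
\begin{equation}\label{eq:fast}
C_{12}\geq\tfrac12\log T_0,\qquad T_0\triangleq1+\big(\sqrt{P_1}+|g_1|\sqrt{P_2}\big)^2 .
\end{equation}
This condition is used only for achievability. The upper bounds below hold for every $C_{12}$.

\section{General Channel Gains}
\subsection{Achievable Rates}
The message $m_2$ is split into a cooperative part, of rate at most $C_{21}$, and a private part. In one simultaneous round, encoder 1 reveals $m_1$ and encoder 2 reveals the cooperative part. Choose $s=(s_1,s_2)^\tp$ and $P_u$ with
\begin{equation}\label{eq:feas}
P_u\geq0,\qquad s_1^2\leq P_1,\qquad s_2^2+P_u\leq P_2 .
\end{equation}
The inputs are
\begin{align*}
x_1&=\sqrt{P_1-s_1^2}\;u_0+s_1u_1,\\
x_2&=\mathrm{sgn}(g_1)\sqrt{P_2-s_2^2-P_u}\;u_0+s_2u_1+\sqrt{P_u}\,u_2 .
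\end{align*}
The unit-power layers $u_0,u_1,u_2$ carry $m_1$, the cooperative part and the private part, respectively. They are encoded in this order by successive DPC \cite{Costa,CS,WSS}. Each layer then achieves the rate it would have if the earlier layers were absent and the later ones were independent Gaussian noise. A layer depends only on its own message and on the earlier layers, so both encoders can form $u_0$ and $u_1$. The resulting rates are
\begin{align}
R_1&=C\left(\frac{\big(\sqrt{P_1-s_1^2}+|g_1|\sqrt{P_2-s_2^2-P_u}\big)^2}{1+(s_1+g_1s_2)^2+g_1^2P_u}\right),\label{eq:R1}\\
R_2&=\min\Big\{C\big(P_u+(g_2s_1+s_2)^2\big),\;C_{21}+C(P_u)\Big\}.\label{eq:R2}
\end{align}
The scheme needs $C_{12}\geq R_1$, which follows from (\ref{eq:fast}). Under (\ref{eq:fast}), therefore,
\begin{equation}\label{eq:G}
\mathcal{C}_\mu\geq G_\mu\triangleq\max_{(s,P_u)\text{ satisfying (\ref{eq:feas})}}\ \{\mu R_1+R_2\}.
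\end{equation}

\subsection{Power Allocation}
Assume $\mu\geq1$, $g_1\neq0$ and $C_{21}>0$ in this subsection and the next. Give the first two layers arbitrary covariance matrices $K_0,K_v\succeq0$. Put $K\triangleq K_v+P_uE_2$ and impose $(K_0+K)_{ii}\leq P_i$. Define
\begin{equation*}
T\triangleq1+h_1^\tp(K_0+K)h_1\leq T_0,\qquad M_i\triangleq1+h_i^\tp Kh_i,\qquad N\triangleq1+P_u .
\end{equation*}
Then
\begin{equation}\label{eq:prog}
G_\mu=\max\Big\{\frac\mu2\log\frac{T}{M_1}+\min\big\{\tfrac12\log M_2,\;C_{21}+\tfrac12\log N\big\}\Big\}.
\end{equation}
Indeed, $K$ can be rewritten as $ss^\tp+P_u'E_2$ with $P_u'\geq P_u$, and $h_1^\tp K_0h_1$ is largest when the remaining powers are combined coherently.

Fix a maximizer of (\ref{eq:prog}). The objective is the minimum of two smooth functions, and no feasible direction increases all the active ones. By the minimax theorem, there are weights $(\lambda,\bl)$, supported on the active functions, for which the maximizer also maximizes the linearized weighted objective. The feasible set is convex and has an interior point. Duality for the linearized problem therefore gives a diagonal $\Lambda\succeq0$ such that
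\begin{align}
\Theta&\triangleq\Lambda-\frac{\mu}{T}h_1h_1^\tp\succeq0,&\Theta K_0&=0,\label{eq:Theta}\\
\Gamma&\triangleq\Theta+\frac{\mu}{M_1}h_1h_1^\tp-\frac{\lambda}{M_2}h_2h_2^\tp\succeq0,&\Gamma K_v&=0,\label{eq:Gamma}
\end{align}
and $\Gamma_{22}\geq\bl/N$, with equality if $P_u>0$. By (\ref{eq:Theta}), $\Lambda\succ0$, so both power constraints are tight.

If $\lambda=1$, then $\Gamma K=0$. If $\lambda<1$, then $M_2\geq4^{C_{21}}N>N$, so $K_v\neq0$ and $\Gamma$ is singular. This excludes $\lambda=0$, which would give $\Gamma\succeq\Lambda\succ0$.

For the rest of this subsection, let $0<\lambda<1$. Both functions are then active, so
\begin{equation}\label{eq:active}
M_2=4^{C_{21}}N .
\end{equation}
Since $\Gamma_{22}>0$, both $\Gamma$ and $K_v$ have rank one:
\begin{equation}\label{eq:wv}
\Gamma=\frac{\gamma}{N}ww^\tp,\qquad K_v=P_Vvv^\tp,\qquad w^\tp e_2=h_2^\tp v=1,\qquad w^\tp v=0 .
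\end{equation}
Here $P_V=M_2-N>0$, and $\gamma\geq\bl$ with equality if $N>1$. Put $\beta\triangleq h_1^\tp v$. Evaluating on the basis $\{v,e_2\}$ gives
\begin{equation}\label{eq:h1}
h_1=\beta h_2+(g_1-\beta)w,\qquad M_1=1+\beta^2P_V+g_1^2(N-1).
\end{equation}
By (\ref{eq:Gamma}), the condition $\Theta\succeq0$ is equivalent to
\begin{equation}\label{eq:cs}
\mu\Big(\frac{\beta^2M_2}{\lambda}+\frac{(g_1-\beta)^2N}{\gamma}\Big)\leq M_1,
\end{equation}
with equality if $\Theta$ is singular. Pairing (\ref{eq:Gamma}) with $K+E_2=P_Vvv^\tp+NE_2$ gives
\begin{equation}\label{eq:trace}
\langle\Theta,K+E_2\rangle=\gamma+\lambda-\mu+\frac{\mu(1-g_1^2)}{M_1}.
\end{equation}
The left side is nonnegative, and $\gamma+\lambda=1$ when $N>1$. Hence
\begin{equation}\label{eq:N1}
|g_1|>1\quad\Longrightarrow\quad N=1 .
\end{equation}

Finally, define
\begin{equation*}
p\triangleq\Lambda^{-1}h_1,\qquad\rho\triangleq\frac{h_2^\tp p}{h_1^\tp p},\qquad\zeta\triangleq\frac{M_1}{M_2}.
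\end{equation*}
The number $\rho$ is a convex combination of $g_2$ and $1/g_1$. By (\ref{eq:Theta}), $\mu h_1^\tp p\leq T$, with equality if $\Theta$ is singular. The equation $p^\tp\Gamma v=0$ reads
\begin{equation}\label{eq:beta}
\beta\Big(\frac{1}{h_1^\tp p}-\frac\mu T+\frac{\mu}{M_1}\Big)=\frac{\lambda\rho}{M_2},
\qquad\text{so that}\qquad|\beta|\leq\lambda|\rho|\zeta .
\end{equation}

\subsection{Upper Bound}
The main tool is the following inequality. The vectors $\bv$ and $\bw$ in it may depend on each other in any way.

\begin{theorem}\label{th:ext}
Let $P_V>0$, $N\geq1$ and $\beta,g_1\in\mathbb{R}$. Put $M_2=P_V+N$ and $M_1=1+\beta^2P_V+g_1^2(N-1)$. Let $\mu\geq1$, $0<\lambda<1$ and $\gamma\geq\bl$, with $\gamma=\bl$ if $N>1$. Suppose that (\ref{eq:cs}) holds, together with one of the following conditions:
\begin{itemize}
\item[(A)] $\gamma\geq1$;
\item[(B)] $\beta\neq g_1$, and $\kappa\triangleq\dfrac{|\beta|}{\lambda|g_1-\beta|}$ satisfies $\kappa\leq\dfrac15$ and $\bl\kappa\leq\dfrac1{14}$.
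\end{itemize}
Let $\bv,\bw$ be random vectors in $\mathbb{R}^n$ with finite second moments, and let $\bz\sim\mathcal{N}(0,I_n)$ be independent of $(\bv,\bw)$. Then
\begin{equation}\label{eq:ext}
\mu D(\beta\bv+g_1\bw+\bz\|M_1)\leq\lambda D(\bv+\bw+\bz\|M_2)+\bl D(\bw+\bz\|N\,|\,\bv)+\frac{\gamma-\bl}{2}\,\E\|\bw\|^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
If the multipliers of Section III-B have $\lambda=1$, or have $0<\lambda<1$ and satisfy (A) or (B), then $\mathcal{C}_\mu\leq G_\mu$ for every $C_{12}$.
\end{lemma}
\begin{IEEEproof}
Given $m_1$, the sequence $\bx_1$ is determined by the symbols on the return link. Thus $H(\bx_1|m_1)\leq nC_{21}$, whatever the number of rounds. By Fano's inequality, up to terms $n\epsilon_n$ with $\epsilon_n\to0$,
\begin{equation*}
nR_1\leq I(m_1;\by_1),\qquad nR_2\leq I(m_2;\by_2|m_1),\qquad nR_2\leq nC_{21}+I(m_2;\by_2|m_1,\bx_1).
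\end{equation*}
Adding these with the weights $\mu,\lambda,\bl$ yields
\begin{equation}\label{eq:fano}
n(\mu R_1+R_2-\epsilon_n)\leq\mu h(\by_1)-\mu h(\by_1|m_1)+\lambda h(\by_2|m_1)+\bl h(\by_2|m_1,\bx_1)-h(\bz_2)+n\bl C_{21}.
\end{equation}
Let $X$ be the $2\times n$ matrix with rows $\bx_1,\bx_2$, and let $S\triangleq\E[XX^\tp]/n$.

Suppose first that $\lambda<1$. Put $\bw\triangleq w^\tp X$ and $\bv\triangleq(h_2-w)^\tp X$. By (\ref{eq:wv}), $\bv$ is a nonzero multiple of $\bx_1$. By (\ref{eq:h1}),
\begin{equation*}
\by_1=\beta\bv+g_1\bw+\bz_1,\qquad\by_2=\bv+\bw+\bz_2 .
\end{equation*}
In particular, $h(\by_2|m_1,\bx_1)=h(\bw+\bz_2|m_1,\bv)$. Apply the identity
\begin{equation*}
h(\bu|\cdot)=\frac n2\ln(2\pi eM)+\frac{\E\|\bu\|^2-nM}{2M}-D(\bu\|M\,|\,\cdot)
\end{equation*}
to the first four entropies in (\ref{eq:fano}), with $M=T,M_1,M_2,N$, respectively. The constant terms of (\ref{eq:fano}) add up to $nG_\mu$. Discard $-\mu D(\by_1\|T)$. Bound the other three divergences by applying Theorem \ref{th:ext} for each value of $m_1$ and averaging. Since $(\gamma-\bl)w^\tp Kw=0$, and $N=1$ whenever $\gamma>\bl$, the result is
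\begin{align}
\mu R_1+R_2-\epsilon_n&\leq G_\mu+\frac12\Big\langle\frac{\mu}{T}h_1h_1^\tp,S-K-K_0\Big\rangle
+\frac12\Big\langle\frac{\lambda}{M_2}h_2h_2^\tp+\Gamma-\frac{\mu}{M_1}h_1h_1^\tp,S-K\Big\rangle\nonumber\\
&\stackrel{\text{(a)}}{=}G_\mu+\frac12\langle\Lambda,S-K-K_0\rangle\stackrel{\text{(b)}}{\leq}G_\mu .\label{eq:final}
\end{align}
Here (a) uses (\ref{eq:Theta}) and (\ref{eq:Gamma}), and (b) holds because $\Lambda$ is diagonal and $S_{ii}\leq P_i=(K+K_0)_{ii}$.

If $\lambda=1$, then $\Gamma K=0$ and $\mu h_1h_1^\tp/M_1\preceq h_2h_2^\tp/M_2+\Gamma$. Inequality (\ref{eq:bc}) of the Appendix, applied for each $m_1$, gives
\begin{equation*}
\mu D(\by_1\|M_1\,|\,m_1)\leq D(\by_2\|M_2\,|\,m_1)+\frac n2\langle\Gamma,S-K\rangle ,
\end{equation*}
and (\ref{eq:final}) follows as before.
\end{IEEEproof}

\subsection{Gap Analysis}
\begin{theorem}\label{th:gen}
Let the forward link satisfy (\ref{eq:fast}). Then $\mathcal{C}_\mu=G_\mu$ for every $\mu\geq1$ in each of the following cases.
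\begin{enumerate}
\item CASE I: $g_1^2\geq2$.
\item CASE II: $g_1\neq0$, $g_1g_2\neq1$, and
\begin{equation}\label{eq:thr}
C_{21}\geq\frac12\log\frac{60\max\{1,|g_1g_2|\}\big(|g_2|\sqrt{P_1}+\sqrt{P_2}\big)^2}{(1-g_1g_2)^2\min\{P_1,g_1^2P_2\}} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
As functions of $C_{21}$, $\mathcal{C}_\mu$ is nondecreasing and $G_\mu$ is continuous. It therefore suffices to consider $C_{21}>0$. By (\ref{eq:G}) and Lemma \ref{lem:conv}, it remains to verify (A) or (B) when $0<\lambda<1$.

CASE I: By (\ref{eq:N1}), $N=1$. Then (\ref{eq:cs}) gives
\begin{equation*}
\frac{(g_1-\beta)^2}{\gamma}\leq M_1-\beta^2M_2=1-\beta^2\leq(g_1-\beta)^2,
\end{equation*}
where the last step uses $\beta^2+(g_1-\beta)^2\geq g_1^2/2\geq1$. The first step shows that $|\beta|\leq1$, so $\beta\neq g_1$. Hence $\gamma\geq1$.

CASE II: Consider the zero-forcing choice $P_u=0$, $s=t(-g_1,1)^\tp$, with $t^2=\frac12\min\{P_1/g_1^2,P_2\}$. Denote its rates by $(R_1',R_2')$, and put
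\begin{equation*}
\eta\triangleq\frac{(1-g_1g_2)^2t^2}{(|g_2|\sqrt{P_1}+\sqrt{P_2})^2}\leq1 .
\end{equation*}
At least half of each power is left for $m_1$, so $4^{R_1'}\geq T_0/2$. Also $1+(h_2^\tp s)^2\geq\eta M_2\geq\eta4^{C_{21}}$, so $4^{R_2'}\geq\eta4^{C_{21}}$.

The rates $(R_1,R_2)$ of the maximizer satisfy $R_1+R_2\geq R_1'+R_2'$. If $R_1\geq R_1'$, this follows from $R_2\geq C_{21}\geq R_2'$. Otherwise, it follows from optimality and $\mu\geq1$. Since $4^{R_1+R_2}=T/\zeta\leq T_0/\zeta$, condition (\ref{eq:thr}) gives
\begin{equation*}
\zeta\leq\frac{2}{\eta4^{C_{21}}}\leq\frac{g_1^2}{15\max\{1,|g_1g_2|\}} .
\end{equation*}
As $|\rho|\leq\max\{|g_2|,1/|g_1|\}$, we obtain $|\rho|\zeta\leq|g_1|/15$. By (\ref{eq:beta}), $\kappa\leq1/14$, and (B) holds.
\end{IEEEproof}

The threshold (\ref{eq:thr}) depends on the powers only through their ratio. It is large when $g_1$ is small or when the gain matrix is nearly singular. For the symmetric sum-capacity, the next section replaces it by an absolute constant.

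\section{The Symmetric Channel}
\subsection{Structure of the Optimal Power Allocation}
Let $g_1=g_2=g\triangleq\sqrt a>0$, $P_1=P_2=P$, $\mu=1$ and $C_{21}>0$. Suppose that $0<\lambda<1$.

Both power constraints are tight, so $1+h_2^\tp(K_0+K)h_2=T$. The choice $s=0$, $P_u=0$ shows that
\begin{equation}\label{eq:Gz}
G_1=\frac12\log\frac T\zeta\geq\frac12\log T_0 ,
\end{equation}
and hence $\zeta\leq1$. If $\zeta=1$, then $T=T_0$, and all entries of $K_0+K$ equal $P$. In that event $v$ is proportional to $(1,1)^\tp$ and $\beta=1$, so $v^\tp\Gamma v\geq\bl/M_1>0$. This contradicts (\ref{eq:wv}). Therefore $M_1<M_2\leq T$, and $K_0\neq0$.

It follows from (\ref{eq:Theta}) that $\Theta$ has rank one, that $\Theta p=0$, and that $K_0$ is a multiple of $pp^\tp$. Thus
\begin{equation}\label{eq:rho}
\rho^2=\frac{T-M_2}{T-M_1}<1,\qquad\text{or equivalently}\qquad\frac{M_2}{T}=\frac{1-\rho^2}{1-\zeta\rho^2}.
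\end{equation}
Since $\rho$ lies between $g$ and $1/g$, we have $0<\rho<1$ and $g\neq1$. Put $\theta\triangleq\beta\rho$. The equality cases of (\ref{eq:beta}) and (\ref{eq:cs}) give
\begin{equation}\label{eq:bg}
\beta=\lambda\rho\zeta,\qquad0<\theta<1,\qquad\gamma=\frac{(g-\beta)^2N}{(1-\theta)M_1}.
\end{equation}

\begin{lemma}\label{lem:rho}
If $\zeta\leq0.44$ and $\rho/g>5/2$, then $\rho/g\leq1+M_1$.
\end{lemma}
\begin{IEEEproof}
Here $g<0.4\rho<0.4$. The nonzero vector $h_2-\rho h_1=(g-\rho,1-g\rho)^\tp$ is orthogonal to $p$. Hence $\Theta=k(h_2-\rho h_1)(h_2-\rho h_1)^\tp$ for some $k>0$. Since $\Lambda$ is diagonal,
\begin{equation*}
k(\rho-g)(1-g\rho)=g/T .
\end{equation*}
By (\ref{eq:trace}),
\begin{equation*}
\frac{1-g^2}{M_1}\leq k\big[P_V(1-\theta)^2+N(1-g\rho)^2\big]\leq kM_2 .
\end{equation*}
Combining these two relations with (\ref{eq:rho}) gives
\begin{equation*}
\frac\rho g-1\leq\frac{M_1(1-\rho^2)}{(1-g^2)(1-g\rho)(1-\zeta\rho^2)} .
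\end{equation*}
The denominator is at least $1-(0.16+0.4+0.44)\rho^2=1-\rho^2$.
\end{IEEEproof}

\subsection{Gap Analysis}
\begin{theorem}\label{th:sym}
Consider the symmetric channel with $C_{12}\geq C\big((1+\sqrt a)^2P\big)$, in any of the following cases.
\begin{enumerate}
\item CASE I: $C_{21}\geq2$.
\item CASE II: $a\geq2$.
\item CASE III: $a\leq1/196$ and $P\geq50$.
\end{enumerate}
Its sum-capacity, with any number of conference rounds allowed, is
\begin{align}
G_1=\max\Bigg\{&C\left(\frac{\big(\sqrt{P-s_1^2}+\sqrt{a(P-s_2^2-P_u)}\big)^2}{1+(s_1+\sqrt a\,s_2)^2+aP_u}\right)\nonumber\\
&+\min\Big\{C\big(P_u+(\sqrt a\,s_1+s_2)^2\big),\;C_{21}+C(P_u)\Big\}\Bigg\},\label{eq:main}
\end{align}
where the maximum is over $P_u\geq0$, $s_1^2\leq P$ and $s_2^2+P_u\leq P$. One simultaneous round attains it.
\end{theorem}
\begin{IEEEproof}
For $a=0$, both the sum-capacity and (\ref{eq:main}) equal $2C(P)$. CASE II is contained in Theorem \ref{th:gen}. In the other cases, as in the proof of that theorem, it suffices to verify (B) for $C_{21}>0$ and $0<\lambda<1$. We first show that
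\begin{equation}\label{eq:goal}
\rho\zeta\leq g/6 .
\end{equation}

CASE I: By (\ref{eq:active}), $M_2\geq16N$ and $P_V\geq15N$. Put $N_1\triangleq1+g^2(N-1)$. By (\ref{eq:N1}), $N_1\leq N$. Since $0<\beta\leq\zeta$,
\begin{equation*}
\zeta(P_V+N)=M_1=N_1+\beta^2P_V\leq N+\zeta^2P_V .
\end{equation*}
This says that $(1-\zeta)(\zeta P_V-N)\leq0$. Hence $\zeta\leq N/P_V\leq1/15$, and (\ref{eq:goal}) holds if $\rho/g\leq5/2$.

Suppose that $\rho/g>5/2$, so that $g<0.4$. We have $\beta^2P_V\leq\zeta N\leq M_1/16$. Thus $M_1\leq16N_1/15$ and $\zeta\leq N_1/(15N)$. By Lemma \ref{lem:rho},
\begin{equation*}
\frac\rho gN_1=\frac\rho g+\rho g(N-1)\leq\frac{31}{15}+\Big(\frac{16}{15}g^2+g\Big)(N-1)\leq\frac52N ,
\end{equation*}
which again gives (\ref{eq:goal}).

CASE III: Here $g\leq1/14$, so $T\leq(1+g)^2(1+P)\leq1.15(1+P)$. The choice $s=0$, $P_u=P$ gives $4^{G_1}\geq(1+P)^2/(1+g^2P)$. By the equality in (\ref{eq:Gz}),
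\begin{equation*}
\zeta\leq1.15\,\frac{1+g^2P}{1+P}.
\end{equation*}
If $gP\geq14$, then $\zeta/g\leq1.15\big(\frac{1}{gP}+g\big)\leq1.15/7<1/6$. If $gP<14$, then $g^2P<1$, so $\zeta\leq2.3/(1+P)$ and $M_1\leq\zeta T\leq2.645$. Lemma \ref{lem:rho} then gives $\rho/g\leq3.645$, and $\rho\zeta/g\leq3.645\cdot2.3/51<1/6$. This proves (\ref{eq:goal}).

In both cases, (\ref{eq:bg}) and (\ref{eq:goal}) give $\beta\leq g/6$ and $\kappa=\rho\zeta/(g-\beta)\leq1/5$. If $g<1$, then
\begin{equation*}
\bl\kappa\leq\gamma\kappa=\frac{N}{M_2}\cdot\frac{g\rho-\theta}{1-\theta}\leq g\,4^{-C_{21}}\leq\frac1{14}.
\end{equation*}
If $g>1$, then we are in CASE I, where $\zeta\leq1/15$ and $\kappa\leq\zeta/(1-\zeta)\leq1/14$. Thus (B) holds.
\end{IEEEproof}

For $C_{21}=0$, the choice $s=0$ is optimal in (\ref{eq:main}). For $a\leq1$, the formula then reduces to the CgRC sum-capacity of \cite{WVA,JV}. For $C_{21}=\infty$, it gives the sum-capacity of the BC with per-antenna power constraints.

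\section{High-SNR Analysis}
The next theorem measures the value of the return link at high SNR. It also shows that (\ref{eq:main}) is not the sum-capacity for all parameters.

\begin{theorem}\label{th:high}
Consider the symmetric channel with $0<a<1$ and $C_{21}\geq0$ fixed, and put $\psi\triangleq1+(4^{C_{21}}-1)/(1-\sqrt a)^2$. As $P\to\infty$,
\begin{equation}\label{eq:exp}
G_1=C_{21}+\frac12\log\frac{T_0}{a}-(\log e)\sqrt{\frac{(1-a)\psi}{\sqrt a\,T_0}}+O(P^{-3/4}).
\end{equation}
If, in addition, $0<C_{21}<\frac12\log(4\sqrt a-2a)$ and (\ref{eq:fast}) holds, then $\mathcal{C}_1>G_1$ for all sufficiently large $P$.
\end{theorem}
\begin{IEEEproof}
Let $g=\sqrt a$ and $d_i\triangleq h_i^\tp s$, and take $K=ss^\tp+P_uE_2$. For the scheme of Section III-A,
\begin{equation}\label{eq:T}
T=T_0-g\Big[\frac{(d_1-d_2)^2}{(1-g)^2}+N-1\Big]-g\big(\sqrt{P-K_{11}}-\sqrt{P-K_{22}}\big)^2 .
\end{equation}
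The last term is $O(1)$ when $K=O(\sqrt P)$. Moreover,
\begin{equation}\label{eq:prod}
\frac{a\,4^{R_1+R_2-C_{21}}}{T_0}=\frac{T}{T_0}\cdot\min\Big\{1,\frac{N+d_2^2}{4^{C_{21}}N}\Big\}\cdot\frac{aN}{aN+1-a+d_1^2},
\end{equation}
and each of the three factors is at most $1$. Take $d_1=0$, $d_2^2=(4^{C_{21}}-1)N$, and $N$ of order $\sqrt P$. The product is then
\begin{equation}\label{eq:loss}
1-\frac{g\psi N}{T_0}-\frac{1-a}{aN}+O(P^{-1}).
\end{equation}
At a maximizer, each factor is therefore $1-O(P^{-1/2})$. The first and third factors force $N$ to be of order $\sqrt P$, with $d_1=O(1)$ and $d_2=O(P^{1/4})$. The second forces $d_2^2\geq(4^{C_{21}}-1)N-O(1)$. By (\ref{eq:T}), the product (\ref{eq:prod}) at a maximizer exceeds (\ref{eq:loss}) by at most $O(P^{-3/4})$. Maximizing (\ref{eq:loss}) over $N$ proves (\ref{eq:exp}).

The function $\sqrt\psi$ is proportional to $\sqrt{4^{C_{21}}-2g+g^2}$, which is strictly concave in $C_{21}$ as long as $4^{C_{21}}<4g-2g^2$. In that range, share time equally between the schemes designed for $C_{21}+\delta$ and $C_{21}-\delta$, with a small fixed $\delta>0$. By (\ref{eq:exp}), the resulting sum-rate exceeds $G_1$ by a positive amount of order $P^{-1/2}$.
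\end{IEEEproof}

For a fast forward link and fixed $0<a<1$ and $C_{21}\geq2$, Theorems \ref{th:sym} and \ref{th:high} show that the return link adds $C_{21}$ bits to the CgRC sum-capacity, less a deficit of exact order $P^{-1/2}$. Since $4\sqrt a-2a\to2$ as $a\to1$, the smallest constant that can replace $2$ in CASE I of Theorem \ref{th:sym} is at least $1/2$.

\section{Conclusion}
The sum-capacity of the symmetric Gaussian IC with a fast forward conference link was determined for all gains and powers whenever the return link carries at least two bits. It was determined for every return link in two further regimes. Under the conditions of Theorem \ref{th:gen}, the same scheme attains the weighted sum-capacities with $\mu\geq1$ of asymmetric channels. In all these cases, no code improves on message sharing with successive DPC, and interaction between the encoders brings no gain. The remaining channels with $C_{21}<2$, the weights $\mu<1$, and slower forward links are left open.

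\appendix[Proof of Theorem \ref{th:ext}]

\subsection{Divergence as a Function of the Observation}
Fix a $2\times2$ matrix $K\succeq0$ and a random $2\times n$ matrix $\xi$ with finite second moments. Call $A\succeq0$ \emph{admissible} if $K^{1/2}AK^{1/2}\prec I$. For any matrix $L$ with two columns and $L^\tp L=A$, define the observation
\begin{equation*}
O_L\triangleq L\xi+Z_L ,
\end{equation*}
where the columns of $Z_L$ are i.i.d.\ $\mathcal{N}(0,I-LKL^\tp)$ and independent of $\xi$. If the columns of $\xi$ were i.i.d.\ $\mathcal{N}(0,K)$, then $O_L$ would be standard Gaussian. Let $\cD(A)$ be the relative entropy of $O_L$ with respect to the standard Gaussian law. It is finite, and $\cD(0)=0$. The following facts are forms of the standard data processing inequality and chain rule.

\begin{lemma}\label{lem:D}
For $B\succeq0$, and on admissible matrices:
\begin{itemize}
\item[(i)] $\cD(A)$ does not depend on the choice of $L$, and is nondecreasing in $A$.
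\item[(ii)] $\cD(A+B)-\cD(A)$ is nondecreasing in $A$, and $t\mapsto\cD(A+tB)$ is convex for $t\geq0$.
\item[(iii)] If $BK=0$, then $\cD(A+B)\leq\cD(A)+\frac12\E\|B^{1/2}\xi\|^2$, where the norm is the Frobenius norm.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) If $L_1^\tp L_1\preceq L^\tp L$, then $L_1=JL$ for a contraction $J$. Multiply $O_L$ by $J$ and add independent Gaussian noise of covariance $I-JJ^\tp$. This produces the law of $O_{L_1}$, and it maps the standard Gaussian law to the standard Gaussian law. Data processing gives both claims.

(ii) Let $B'\succeq0$. Stack factors of $A$, $B$ and $B'$ into one matrix $L$, and let $O,O_1,O_2$ be the corresponding blocks of $O_L$. By the chain rule, $\cD(A+B)-\cD(A)$ is the conditional divergence of $O_1$ given $O$. Likewise, $\cD(A+B'+B)-\cD(A+B')$ is its conditional divergence given $(O,O_2)$. Further conditioning cannot decrease a divergence from a fixed law. This proves the first claim. It follows that $t\mapsto\cD(A+tB)$ is midpoint convex. Being monotone, it is convex.

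(iii) If $BK=0$, the noise in $O_1$ is standard Gaussian and independent of $(O,\xi)$. Conditioning on $\xi$ as well as on $O$ gives the bound.
\end{IEEEproof}

As a first application, take $\xi=X$ and the matrix $K$ of Section III-B. Then $\cD(h_ih_i^\tp/M_i)=D(\by_i\|M_i)$. If $\Gamma\succeq0$, $\Gamma K=0$, $\mu\geq1$ and $\mu h_1h_1^\tp/M_1\preceq h_2h_2^\tp/M_2+\Gamma$, parts (ii), (i) and (iii) give
\begin{equation}\label{eq:bc}
\mu D(\by_1\|M_1)\leq\cD\Big(\frac{\mu h_1h_1^\tp}{M_1}\Big)\leq D(\by_2\|M_2)+\frac12\E\|\Gamma^{1/2}X\|^2 .
\end{equation}
This is the inequality used in Lemma \ref{lem:conv} for $\lambda=1$.

\subsection{Reduction to a Distribution of Mass}
From now on, let $\xi$ have the rows $\bv/\sqrt{P_V}$ and $\bw/\sqrt N$, and let $K=\mathrm{diag}(1,1-1/N)$. Put
\begin{equation*}
q\triangleq\sqrt{\frac{\mu}{M_1}}\,\big(\beta\sqrt{P_V},\;g_1\sqrt N\big)^\tp,\qquad
r\triangleq\frac{1}{\sqrt{M_2}}\big(\sqrt{P_V},\;\sqrt N\big)^\tp .
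\end{equation*}
By (\ref{eq:cs}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
qq^\tp\preceq\lambda rr^\tp+\gamma E_2 .
\end{equation}
The right side is admissible. For $N=1$, only its $(1,1)$ entry matters. For $N>1$, it is a convex combination of two admissible matrices. By the definition of $\cD$ and Lemma \ref{lem:D}(ii),
\begin{equation}\label{eq:ident}
\mu D(\beta\bv+g_1\bw+\bz\|M_1)=\mu\cD(qq^\tp/\mu)\leq\cD(qq^\tp),\qquad D(\bv+\bw+\bz\|M_2)=\cD(rr^\tp).
\end{equation}

For $0\leq t<1/K_{22}$, with $1/0=\infty$, let $F(t)$ be $\cD(tE_2)$ computed under the conditional law given $\bv$ and then averaged. Thus $F(0)=0$ and $F(1)=D(\bw+\bz\|N\,|\,\bv)$. By Lemma \ref{lem:D}, $F$ is nondecreasing and convex, and hence continuous. Its right derivative $f$ is nonnegative and nondecreasing. If $N=1$, part (iii) gives $f\leq\frac12\E\|\bw\|^2$.

Say that $A$ has \emph{level at most} $\ell$ if $A_{11}<1$ and $A\preceq E_1+\ell E_2$. For a vector $b$ with $b_1^2<1$, the matrix $bb^\tp$ has level at most $b_2^2/(1-b_1^2)$.

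\begin{lemma}\label{lem:level}
If $A\succeq0$ has level at most $\ell$, $t\geq0$ and $\ell+t<1/K_{22}$, then $A+tE_2$ is admissible and
\begin{equation*}
\cD(A+tE_2)\leq\cD(A)+\int_\ell^{\ell+t}f .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Take $\ell'>\ell$ with $\ell'+t<1/K_{22}$. The matrix $E_1+\ell'E_2-A$ is positive definite. Hence $A\preceq A'\triangleq\sigma E_1+\ell'E_2$ for some $0<\sigma<1$, and $A'+tE_2$ is admissible. Let $O_1,O_2,O_3$ be the rows of the observation whose matrix $L$ has the rows $\sqrt\sigma e_1^\tp$, $\sqrt{\ell'}e_2^\tp$ and $\sqrt te_2^\tp$. By Lemma \ref{lem:D}(ii), $\cD(A+tE_2)-\cD(A)$ is at most the conditional divergence of $O_3$ given $(O_1,O_2)$.

Condition on $\bv$ as well. Since $K$ is diagonal, the noise in $O_1$ is independent of $(\xi,O_2,O_3)$, so $O_1$ can then be dropped. What remains is $F(\ell'+t)-F(\ell')$. Let $\ell'$ decrease to $\ell$.
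\end{IEEEproof}

It suffices to construct a function $\pi\geq0$ on $[0,\infty)$ such that
\begin{gather}
\cD(qq^\tp)\leq\lambda\cD(rr^\tp)+\int f\pi,\label{eq:pi1}\\
\int_0^\infty\pi=\gamma,\qquad\int_0^\sigma\pi\geq\bl\sigma\quad\text{for }0\leq\sigma\leq1 .\label{eq:pi2}
\end{gather}
Indeed, (\ref{eq:pi2}) gives $\int_\sigma^\infty\pi\leq\bl\max\{1-\sigma,0\}+\gamma-\bl$ for all $\sigma\geq0$. Since $f$ is nondecreasing, integration over its superlevel sets yields
\begin{equation*}
\int f\pi\leq\bl F(1)+\frac{\gamma-\bl}{2}\,\E\|\bw\|^2 .
\end{equation*}
Here we used that $\gamma>\bl$ only if $N=1$. Together with (\ref{eq:ident}) and (\ref{eq:pi1}), this is (\ref{eq:ext}).

Under (A), $\gamma>\bl$, so $N=1$. The matrix $rr^\tp$ has level at most $1$. By (\ref{eq:dom}) and Lemmas \ref{lem:D} and \ref{lem:level},
\begin{equation*}
\cD(qq^\tp)\leq\lambda\cD(rr^\tp+\gamma E_2)+\bl\cD(\gamma E_2)\leq\lambda\cD(rr^\tp)+\lambda\int_1^{1+\gamma}f+\bl\int_0^\gamma f .
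\end{equation*}
This has the form (\ref{eq:pi1}), and (\ref{eq:pi2}) holds because $\gamma\geq1$.

If $\beta=0$, then $qq^\tp\preceq\gamma E_2$ by (\ref{eq:cs}), and $\pi=\mathbf{1}_{[0,\gamma]}$ works. It remains to treat (B) with $\gamma<1$ and $\beta\neq0$.

\subsection{Construction under Condition (B)}
The construction has three steps.

\emph{Step 1: lowering the level.} Put
\begin{equation*}
\varepsilon\triangleq\frac{\gamma\beta}{\lambda(g_1-\beta)},\qquad
b(t)\triangleq\frac{\big(\sqrt{P_V},\;\sqrt N(1+\varepsilon t)\big)^\tp}{\sqrt{M_2+Nt}},\qquad B(t)\triangleq b(t)b(t)^\tp .
\end{equation*}
Then $|\varepsilon|=\gamma\kappa\leq1/5$ and $b(0)=r$. For $t'\geq t\geq0$,
\begin{equation*}
\sqrt{M_2+Nt'}\,b(t')=\sqrt{M_2+Nt}\,b(t)+\sqrt{N(t'-t)}\cdot\varepsilon\sqrt{t'-t}\,e_2 .
\end{equation*}
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:step}
B(t')\preceq B(t)+\varepsilon^2(t'-t)E_2 .
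\end{equation}
Let $t_0\triangleq1/|\varepsilon|$. For $0\leq t\leq t_0$, the level of $B(t)$ is at most
\begin{equation}\label{eq:lev}
\frac{(1+|\varepsilon|t)^2}{1+t}=1-\frac{t(1-2|\varepsilon|-\varepsilon^2t)}{1+t}
\leq1-|\varepsilon|t\,\frac{1-3|\varepsilon|}{1+|\varepsilon|}\leq1-\frac{\lambda\varepsilon^2t}{\gamma}.
\end{equation}
The last step holds because $(1-3|\varepsilon|)/(1+|\varepsilon|)\geq1/3$, while $\lambda|\varepsilon|/\gamma=\lambda\kappa\leq1/5$.

Divide $[0,t_0]$ into intervals of a small length $\Delta$. By (\ref{eq:step}), (\ref{eq:lev}) and Lemmas \ref{lem:D}(i) and \ref{lem:level},
\begin{equation*}
\cD(B(t+\Delta))-\cD(B(t))\leq\varepsilon^2\Delta\,f\Big(1-\frac{\lambda\varepsilon^2t}{\gamma}+\varepsilon^2\Delta\Big).
\end{equation*}
Since $1/K_{22}>1$, the function $f$ is monotone and bounded on an interval extending beyond $[0,1]$. Summing and letting $\Delta\to0$ gives
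\begin{equation}\label{eq:s1}
\lambda\cD(B_0)\leq\lambda\cD(rr^\tp)+\gamma\int_\tau^1f,\qquad B_0\triangleq B(t_0),\quad\tau\triangleq1-\lambda\kappa .
\end{equation}
By the first expression in (\ref{eq:lev}), $B_0$ has level at most $\ell\triangleq4\gamma\kappa$.

Now let $t_1\triangleq\gamma/(\lambda\varepsilon^2)\geq t_0$. Then $1+\varepsilon t_1=g_1/\beta$, and (\ref{eq:cs}) says that $M_2+Nt_1\leq\lambda M_1/(\mu\beta^2)$. Hence $qq^\tp\preceq\lambda B(t_1)$. By (\ref{eq:step}),
\begin{equation}\label{eq:rest}
qq^\tp\preceq\lambda B_0+\omega E_2,\qquad\omega\triangleq\lambda\varepsilon^2(t_1-t_0)=\gamma\tau .
\end{equation}

\emph{Step 2: distributing the remaining mass.} Define
\begin{equation*}
\omega_0\triangleq\begin{cases}\omega,&\lambda\geq\frac12,\\(1+\bl)\ell,&\lambda<\frac12,\end{cases}
\qquad
\pi_0\triangleq\bl\,\mathbf{1}_{[0,\omega_0]}+\lambda\,\mathbf{1}_{[\ell,\ell+\omega_0]}+\mathbf{1}_{[\lambda\ell+\omega_0,\lambda\ell+\omega]} .
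\end{equation*}
We claim that $\omega_0\leq\omega$, so that $\pi_0$ has mass $\omega$, and that
\begin{equation}\label{eq:Pi}
\Pi(\sigma)\triangleq\int_0^\sigma\pi_0\geq\min\{\bl\sigma,\omega\}\qquad\text{for all }\sigma\geq0 .
\end{equation}
If $\lambda\geq1/2$, then $\ell\leq4\gamma/5\leq\omega$. Hence $\pi_0\geq\bl$ throughout its support $[0,\ell+\omega]$, and the claim follows.

If $\lambda<1/2$, then (B) gives
\begin{equation*}
\omega\geq\frac{9}{10}\gamma\geq\frac{12}{14}\gamma\geq3\bl\ell\geq\omega_0 .
\end{equation*}
On $[0,\omega_0]$ we have $\pi_0\geq\bl$. Also $\Pi(\omega_0)=\bl(\omega_0+\lambda\ell)$, so $\Pi(\sigma)\geq\bl\sigma$ up to $\sigma=\lambda\ell+\omega_0$. From there to $\lambda\ell+\omega$, the slope of $\Pi$ is at least $1$. If any mass remains, $\Pi$ is linear from $\lambda\ell+\omega$ to $\ell+\omega_0\leq3\ell$, where it equals $\omega\geq3\bl\ell$. This proves (\ref{eq:Pi}).

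Set $\pi\triangleq\pi_0+\gamma\mathbf{1}_{[\tau,1]}$, which has mass $\gamma$. For $0\leq\sigma\leq1$, either $\Pi(\sigma)\geq\bl\sigma$, or $\Pi(\sigma)=\gamma\tau$ and $\int_0^\sigma\pi\geq\gamma\sigma\geq\bl\sigma$. Hence (\ref{eq:pi2}) holds. When $N>1$ we have $\gamma=\bl$, so (\ref{eq:pi2}) places all the mass of $\pi$ in $[0,1]$. The uses of Lemma \ref{lem:level} in the last step are therefore legitimate.

\emph{Step 3: convexity.} The matrix $\lambda B_0+\omega_0E_2$ has level at most $\lambda\ell+\omega_0$. Thus
\begin{align*}
\cD(qq^\tp)&\stackrel{\text{(a)}}{\leq}\cD(\lambda B_0+\omega_0E_2)+\int_{\lambda\ell+\omega_0}^{\lambda\ell+\omega}f\\
&\stackrel{\text{(b)}}{\leq}\lambda\cD(B_0+\omega_0E_2)+\bl\cD(\omega_0E_2)+\int_{\lambda\ell+\omega_0}^{\lambda\ell+\omega}f\\
&\stackrel{\text{(c)}}{\leq}\lambda\cD(B_0)+\int f\pi_0\\
&\stackrel{\text{(d)}}{\leq}\lambda\cD(rr^\tp)+\int f\pi .
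\end{align*}
Here (a) follows from (\ref{eq:rest}) and Lemmas \ref{lem:D}(i) and \ref{lem:level}, (b) from Lemma \ref{lem:D}(ii), (c) from Lemma \ref{lem:level} applied to $B_0$ and to the zero matrix, and (d) from (\ref{eq:s1}). This is (\ref{eq:pi1}), and Theorem \ref{th:ext} is proved.

\end{document}
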